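# Delays Can Accelerate Extra-Gradient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stale gradients are usually viewed as an obstacle in min-max optimization: a delay of one step already makes the Extra-Gradient (EG) algorithm diverge on a bilinear game. We ask whether some pattern of delays can instead make EG faster. We consider smooth convex-concave problems that satisfy an error bound with condition number $\kappa$, for which EG needs $\Theta(\kappa^2\log(1/\varepsilon))$ iterations. We show that suitable random delays reduce this to $O(\kappa^{4/3}\log(1/\varepsilon))$, with the same update rule and the same constant step-size. No step-size schedule achieves this without delays. We then prove that the exponent $4/3$ is optimal over all delay sequences and constant step-sizes, and that any improvement in the order of the complexity requires delays of order $\kappa$.

## I. Introduction

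Adibi, Mitra, and Hassani [1] studied Delayed Extra-Gradient (DEG), in which the EG algorithm of Korpelevich [2] receives stale gradients. They observed that a unit delay can cause divergence, and they proved guarantees that worsen as the maximum delay grows. Later work corrects for delays by changing the algorithm [3], [4], or determines the unavoidable cost when every response is late [5]. A separate line of work keeps a classical update rule and improves it through its step-sizes. Shugart and Altschuler [6] do this for gradient descent-ascent. Wu, Zheng, Cai, and Luo [7], whose goal is the closest to ours, accelerate EG with power-law step-sizes. Outside min-max optimization, it is known that delayed feedback can stabilize an oscillator [8], [9], and that asynchrony can act as momentum [10]. We know of no result in which delays improve the complexity of EG. This paper determines how large such an improvement can be.

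### A. Summary of Main Results

- As a benchmark, we show in Section II-A that EG without delays needs $\Omega(\kappa^{3/2}\log(1/\varepsilon))$ iterations under every step-size schedule.

- In Section III, we give a random delay sequence, whose law depends only on $\kappa$, under which DEG needs $O(\kappa^{4/3}\log(1/\varepsilon))$ iterations; see Theorem 1. The result is global, allows nonlinear gradients, and involves no averaging of iterates. Thus *delays can accelerate EG more than step-sizes can*.

- In Section IV, we prove a matching lower bound; see Theorem 2. It holds on a single bilinear game, for all constant step-sizes and all delay sequences at once. On the same game, delays of at most $\kappa/150$ cannot improve the order $\kappa^2$.

Table I collects these results. They describe what delays can do to EG, and do not give a new fastest method: on bilinear games, other algorithms attain $O(\kappa\log(1/\varepsilon))$ [6], [12].

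## II. Problem Setting

**Table I.** Worst-case number of iterations needed to shrink the distance to the saddle point by a factor $\varepsilon$, for large $\kappa$ and small $\varepsilon$. A factor $\log(1/\varepsilon)$ is omitted.

| Algorithm | Step-size | Delays | Iterations |
|---|---|---|---|
| EG | best constant | none | $\Theta(\kappa^2)$ |
| EG | best schedule | none | $\Omega(\kappa^{3/2})$ |
| DEG | best constant | best, at most $\kappa/150$ | $\Theta(\kappa^2)$ |
| DEG | best constant | best, of size $O(\kappa)$ or unrestricted | $\Theta(\kappa^{4/3})$ |

**The problem class.** We consider $\min_x\max_y f(x,y)$ over Euclidean spaces, where $f$ is differentiable and convex-concave. Write $z=[x;y]$ and $\Phi(z)=[\nabla_xf;-\nabla_yf]$. The map $\Phi$ is monotone, that is, $\langle\Phi(z)-\Phi(z'),z-z'\rangle\ge0$.

**Assumption 1.** The map $\Phi$ is $L$-Lipschitz.

**Assumption 2.** There are a saddle point $z^*$ and a constant $\mu>0$ such that $\|\Phi(z)\|\ge\mu\|z-z^*\|$ for all $z$.

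We set $\kappa=L/\mu$ and translate so that $z^*=0$. Error bounds such as Assumption 2 are the classical condition for linear convergence of EG [11]. They do not require strong convexity. For example, both assumptions hold for $f=x^\top By$ when $B$ is square with singular values in $[\mu,L]$. Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

**The delay model.** We use the DEG algorithm of [1] on the whole space:
$$
\hat z_k=z_k-\alpha\Phi(z_{k-\tau_k}),\qquad z_{k+1}=z_k-\alpha\Phi(\hat z_{k-\hat\tau_k}),\qquad k\ge0. \tag{1}
$$
Here $\alpha>0$ is constant, and $\tau_k,\hat\tau_k\in\{0,\dots,k\}$ are the delays. As in [1], the delays may vary with $k$, so a gradient can be used more than once. Zero delays give EG. We address two questions.

- What is the fastest rate that any delays can give to (1)?
- How long must the delays be before they help?

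### A. The Limit of Step-Sizes without Delays

For $f=\omega xy$ with scalar $x$ and $y$, identify $z$ with $x+\mathrm iy$. Then $-\Phi$ is multiplication by $\mathrm i\omega$, and an EG iteration with step-size $\eta$ multiplies $z$ by $1+\mathrm i\eta\omega-\eta^2\omega^2$. The next result is a linear-rate counterpart of the $T^{-2/3}$ barrier in [7]. It borrows from that work the idea of averaging the logarithm of this multiplier over $\omega$.

**Proposition 1.** *Let $\kappa\ge2$ and $\varepsilon<1$. Fix real numbers $\eta_0,\dots,\eta_{T-1}$, and run EG with step-size $\eta_k$ in both halves of iteration $k$. If $\|z_T\|\le\varepsilon\|z_0\|$ on every game $\omega xy$ with $\omega\in[\mu,L]$, then $T\ge\frac16(\kappa^{3/2}-1)\log(1/\varepsilon)$.*

*Proof.* Let $\ell(t)=\frac12\log\frac{1+t^6}{1+t^2}$. Then $u(\omega):=\log(\|z_T\|/\|z_0\|)=\sum_k\ell(|\eta_k|\omega)$. The integral
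$$
\int_0^\infty\log(1+t^b)\,t^{-5/2}\,dt=\frac{2\pi}{3\sin(3\pi/(2b))}
$$
has the same value for $b=2$ and $b=6$, so $\int_0^\infty\ell(t)t^{-5/2}dt=0$. Since $\ell\le0$ on $[0,1]$ and $\ell\ge0$ afterwards, every tail of this integral is nonnegative. Hence $\int_\mu^\infty u(\omega)\omega^{-5/2}d\omega\ge0$.

On $[\mu,L]$ we have $u\le\log\varepsilon$. Also, $e^u$ is the modulus of a polynomial of degree at most $2T$ that is bounded by $1$ on $[L/2,L]$. Bernstein's growth inequality gives $u(\omega)\le2T\log(8\omega/L)$ for $\omega\ge L$. Integrating these two bounds yields $\frac23(\mu^{-3/2}-L^{-3/2})\log(1/\varepsilon)\le4TL^{-3/2}$. ∎

## III. Analysis of Delayed Extra-Gradient with Replayed Gradients

**Key Insight and Outline of Analysis.** On a bilinear game, EG circles the saddle point and moves inward slowly. A step taken between half a turn and a full turn ago points inward when it is repeated now. We must choose which steps to repeat so that this works for all rotation speeds together. For nonlinear $\Phi$ there is no spectrum to work with. We show instead that the inner products of the iterates depend almost only on their time difference (Lemma 3). This allows us to estimate the gain from repeating steps (Lemma 4). The errors in that estimate then telescope.

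Let $m$ be a positive multiple of $6$, and put $N=m^3$ and $b=N/24$. For an integer $a\ge1$, the Fejér kernel $F^a_\ell=(a-|\ell|)_+/a^2$ is a probability distribution on $\mathbb Z$. Define
$$
Q=\frac1N\sum_{a=1}^N\frac{a^2}{N^2}F^a,\qquad H=Q+\frac1mF^{m^2},\qquad J=F^b*F^b .
$$
Let $h=\sum_\ell H_\ell$, so that $1/3\le h\le2$. For a parameter $\delta\in(0,1/2]$, set
$$
g=hJ-H,\qquad \pi_\ell=\delta\sum_{|i|\le\ell}g_i\quad(\ell\ge0).
$$
Lemma 2 below shows that the $\pi_\ell$ are probabilities.

> **Algorithm 1: DEG with replayed gradients.** Run (1) with $\alpha=1/(2L)$ and $\tau_k=0$, in epochs of the following form.
>
> 1. Call the current iterate $w_1$. Perform $N-1$ iterations with $\hat\tau_k=0$. They produce iterates $w_2,\dots,w_N$ and midpoints $\hat w_1,\dots,\hat w_{N-1}$.
> 2. For $j=1,\dots,N-1$, independently with probability $\pi_{N-1-j}$, perform one iteration whose delay $\hat\tau_k$ points to the midpoint $\hat w_j$.

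An epoch has fewer than $2N$ iterations, so all delays are below $2N$. The iteration for index $j$ in Step 2 adds $w_{j+1}-w_j$ to the iterate. We write $e$ for the sum of these additions. The next epoch then starts at $w_N+e$.

We begin with consequences of the usual one-step analysis of EG. Let
$$
\hat z=z-\alpha\Phi(z),\qquad \mathsf Ez=z-\alpha\Phi(\hat z),\qquad d(z)=\|z\|^2-\|\mathsf Ez\|^2 .
$$

**Lemma 1.** *Suppose Assumptions 1 and 2 hold and $\alpha=1/(2L)$. For all $z$ and $v$,*
$$
\|\hat z-z\|^2\le\tfrac43d(z),\qquad\|\mathsf Ez-z\|^2\le3d(z), \tag{2}
$$
$$
2\alpha\langle\Phi(v),\hat z-v\rangle\le d(z)+2\langle v,\mathsf Ez-z\rangle, \tag{3}
$$
$$
\langle\mathsf Ez,\mathsf Ev\rangle\ge\langle z,v\rangle-d(z)-d(v). \tag{4}
$$

*Proof.* Put $A_z=\alpha\Phi(z)$ and $B_z=\alpha\Phi(\hat z)$. Assumption 1 gives $\|A_z-B_z\|\le\|A_z\|/2$. By monotonicity,
$$
\begin{aligned}
\|\mathsf Ez-v\|^2&=\|z-v\|^2-2\langle B_z,\hat z-v\rangle-\|A_z\|^2+\|A_z-B_z\|^2\\
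&\le\|z-v\|^2-2\alpha\langle\Phi(v),\hat z-v\rangle-\tfrac34\|A_z\|^2 .
\end{aligned}
$$
This proves (3). Taking $v=0$ and using $\|B_z\|\le\frac32\|A_z\|$ proves (2).

Next, let $A=A_z-A_v$ and $B=B_z-B_v$. Monotonicity at the two midpoints gives $\langle B,z-v-A\rangle\ge0$. Therefore
$$
\|\mathsf Ez-\mathsf Ev\|^2\le\|z-v\|^2+\|A-B\|^2\le\|z-v\|^2+\tfrac23\big(d(z)+d(v)\big).
$$
Expanding the squares gives (4). ∎

Together with Assumption 2, (2) recovers the $O(\kappa^2\log(1/\varepsilon))$ bound for EG. To go further, fix an epoch and condition on $w_1$. Define
$$
\bar w=\frac1N\sum_{j=1}^Nw_j,\qquad d=\|w_1\|^2-\|w_N\|^2,\qquad S=\max_I\Big\|\frac1N\sum_{j\in I}w_j\Big\|^2,
$$
where $I$ ranges over the intervals of $\{1,\dots,N\}$. For a sequence $K$ supported on $|\ell|<N$, let
$$
\Gamma(K)=\sum_\ell K_\ell\,\langle w_N,w_{N-|\ell|}\rangle .
$$

**Lemma 2.** *We have $0\le\pi_\ell\le2\delta$ for all $\ell$. Moreover,*
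$$
\langle w_N,\mathbb Ee\rangle=\delta\,\Gamma(g),\qquad \mathbb E\|e\|^2\le10^4\delta^2S+6\delta d .
$$

*Proof.* Both $hJ$ and $H$ are nonnegative, even, nonincreasing in $|\ell|$, and supported on $|\ell|<N$. Both have mass $h$. Their peaks are at most $48/N$ and $2/N$, respectively.

The mass of $H$ on $[-\ell,\ell]$ is thus at most $\min\{h,2(2\ell+1)/N\}$. The support of $J$ has fewer than $4b=N/6$ points, and $h\ge1/3$. So the mass of $hJ$ on $[-\ell,\ell]$ is at least this same quantity. This gives $0\le\pi_\ell\le2\delta$.

Since $\pi_{N-1}=0$, summation by parts gives
$$
\mathbb Ee=\sum_{\ell=0}^{N-2}\pi_\ell(w_{N-\ell}-w_{N-\ell-1})=\delta\sum_\ell g_\ell\,w_{N-|\ell|},
$$
which proves the identity. Now write $hJ$ and $H$ as nonnegative combinations of indicators of intervals $[-\ell,\ell]$. The weights total at most $50/N$, and $\|\sum_{|i|\le\ell}w_{N-|i|}\|\le2N\sqrt S$. Hence $\|\mathbb Ee\|\le100\delta\sqrt S$. Finally, independence and (2) give $\mathbb E\|e-\mathbb Ee\|^2\le2\delta\cdot3d$. ∎

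The next lemma replaces spectral theory. It is a quantitative form of an idea from the ergodic theory of nonexpansive maps, which goes back to Baillon [13]. Define
$$
\Delta=\langle w_N-w_1,\bar w\rangle+4d .
$$

**Lemma 3.** *We have $\Delta\ge2d$. If $\phi\in\mathbb R^N$ has autocorrelation $K_\ell=\sum_j\phi_j\phi_{j+\ell}$, then*
$$
\bigg|\,\Big\|\sum_j\phi_jw_j\Big\|^2-\Gamma(K)\bigg|\le2N\|\phi\|^2\Delta .
$$

*Proof.* Fix $0\le\ell<N$. By (4), the decreases of the sequence $j\mapsto\langle w_j,w_{j+\ell}\rangle$ add up to at most $2d$. Thus
$$
\langle w_1,w_{1+\ell}\rangle-2d\le\langle w_j,w_{j+\ell}\rangle\le\langle w_{N-\ell},w_N\rangle+2d .
$$
Put $\Delta_\ell=\langle w_{N-\ell},w_N\rangle-\langle w_1,w_{1+\ell}\rangle+4d$. It follows that $\Delta_\ell\ge2d$ and
$$
|\langle w_j,w_{j+\ell}\rangle-\langle w_{N-\ell},w_N\rangle|\le\Delta_\ell .
$$
The average of the $\Delta_\ell$ is $\Delta$. Expanding the square and using $\sum_j|\phi_j\phi_{j+\ell}|\le\|\phi\|^2$ proves the claim. ∎

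We can now show that the replayed steps point inward on average, up to an error of order $\Delta$.

**Lemma 4.** *There are absolute constants $C_0\ge24$ and $C_1$ such that, if $N\ge C_0\kappa$, then*
$$
2\Gamma(g)\le C_1\Delta-\frac S8-\frac{\|w_1\|^2}m .
$$

*Proof.* We estimate the three parts of $g=hJ-Q-F^{m^2}/m$ in turn.

*The term $J$.* Let $\phi_j=F^b_{j-b}$. This is a probability vector with entries at most $1/b$ and with autocorrelation $J$. We have
$$
\Big\|\sum_j\phi_j(w_{j+1}-w_j)\Big\|=\frac1{b^2}\Big\|\sum_{j=b+1}^{2b}w_j-\sum_{j=1}^bw_j\Big\|\le\frac{48\sqrt S}b .
$$
The identity plus a continuous monotone map is surjective [14]. So there is a point $v$ with $v+\Phi(v)/\mu=\sum_j\phi_j\hat w_j$. Put $t=\|\Phi(v)\|/\mu$. Assumption 2 gives $\|v\|\le t$, and hence $\|\sum_j\phi_j\hat w_j\|\le2t$.

Average (3) over $z=w_j$ with weights $\phi_j$. Since $2\alpha\mu=1/\kappa$, we obtain
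$$
\frac{t^2}\kappa\le\frac db+\frac{96\,t\sqrt S}b .
$$
As $b\ge\kappa$, this implies $t^2\le2d+C(\kappa/N)^2S$. By (2), $\|\sum_j\phi_j(\hat w_j-w_j)\|^2\le\frac43d$. Lemma 3 now gives
$$
\Gamma(J)\le C\Delta+C(\kappa/N)^2S. \tag{5}
$$

*The term $Q$.* Let $P_i=\frac1N\sum_{j\le i}w_j$ for $0\le i\le N$. If $|i-l|=a\ge1$, then Lemma 3 gives
$$
0\le\|P_i-P_l\|^2\le(a/N)^2\,\Gamma(F^a)+2\Delta .
$$
For fixed $i$, each value of $a$ occurs for at most two values of $l$. So the average of $\|P_i-P_l\|^2$ over $l$ is at most $2\Gamma(Q)+4\Delta$. Averaging $\|P_i-P_j\|^2\le2\|P_i-P_l\|^2+2\|P_j-P_l\|^2$ over $l$ yields
$$
S\le8\Gamma(Q)+16\Delta. \tag{6}
$$

*The term $F^{m^2}$.* Split $w_1,\dots,w_N$ into $m$ blocks of $m^2$ consecutive points. In some block, the squared norm drops by at most $d/m$. By (2) and Cauchy–Schwarz, that block has squared diameter at most $3md$. Let $w$ be its mean and $w_j$ one of its points. By Lemma 3,
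$$
\|w_1\|^2-d\le\|w_j\|^2\le2\|w\|^2+6md\le2\Gamma(F^{m^2})+4m\Delta+6md .
$$
Therefore
$$
\frac{\|w_1\|^2}{m}\le\frac2m\Gamma(F^{m^2})+8\Delta. \tag{7}
$$
Choose $C_0$ so that the last term of (5) is at most $S/32$. Combining (5), (6), and (7) with $h\le2$ proves the lemma. ∎

It remains to pay for $\Delta$, which we do by comparing consecutive epochs.

**Theorem 1.** *There is an absolute constant $\delta>0$ with the following property. Suppose Assumptions 1 and 2 hold, and let $m$ be the least multiple of $6$ with $m^3\ge C_0\kappa$. Then the iterate $z^{(r)}$ of Algorithm 1 after $r$ epochs satisfies*
$$
\mathbb E\|z^{(r)}-z^*\|^2\le4\Big(1-\frac\delta{2m}\Big)^r\|z_0-z^*\|^2 .
$$
*In particular, for $\varepsilon\le1/2$, DEG with delays of size $O(\kappa)$ reduces the root-mean-square error by a factor $\varepsilon$ within $O(\kappa^{4/3}\log(1/\varepsilon))$ iterations.*

*Proof.* Let $R=\|w_1\|^2$ and $U=\langle w_1,\bar w\rangle$. Primes denote quantities of the next epoch, so $w_1'=w_N+e$. Expectations are conditional on $w_1$. Lemmas 2 and 4 give
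$$
\mathbb ER'\le\Big(1-\frac\delta m\Big)R-d-\frac\delta8S+C_1\delta\Delta+\mathbb E\|e\|^2. \tag{8}
$$
For $0\le\ell<N$, apply (4) $\ell$ times, starting from the pair $(w_{N-\ell},w_1')$. This gives
$$
\langle w_{N-\ell},w_1'\rangle\le\langle w_N,w'_{1+\ell}\rangle+d+d' .
$$
Averaging over $\ell$ and using $w_1'=w_N+e$, we find
$$
\langle w_N,\bar w\rangle\le U'-\langle e,\bar w+\bar w'\rangle+d+d' .
$$
Since $\|\bar w\|^2\le S$ and $\|\bar w'\|^2\le S'$, every realization satisfies
$$
\Delta\le U'-U+5d+d'+\|e\|^2/\delta+\delta(S+S'). \tag{9}
$$

Define the potential
$$
W=R-C_1\delta\,(U+d+\delta S).
$$
The norms $\|w_j\|$ are nonincreasing, so $|U|$, $d$, and $S$ are all at most $R$. Hence $R/2\le W\le2R$ for small $\delta$. Substituting (9) into (8) gives
$$
\mathbb EW'\le W-\frac\delta mR-(1-6C_1\delta)d-\Big(\frac\delta8-2C_1\delta^2\Big)S+(1+C_1)\,\mathbb E\|e\|^2 .
$$
By Lemma 2, the last three terms have a nonpositive sum when $\delta$ is a sufficiently small absolute constant. Thus $\mathbb EW'\le(1-\delta/(2m))W$, and the first claim follows by iteration. The second follows because $O(m\log(1/\varepsilon))$ epochs suffice, each with fewer than $2m^3$ iterations. ∎

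**Discussion.** By (2), every iterate in an epoch has norm at most $(1+\sqrt{3N})\|w_1\|$. So the whole sequence converges almost surely. There is no conflict with the lower bound of [5], where every response is late. Here most gradients are fresh, and a small fraction are very old. We have not optimized the constants, and the gain is asymptotic in $\kappa$.

## IV. Analysis of Delayed Extra-Gradient under Arbitrary Delays

We now show that no delays do better. The auxiliary notation of Section III is not used here. Fix a horizon $T\ge1$ and any delays, and put $j_k=k-\hat\tau_k$ and $l_k=j_k-\tau_{j_k}$. On the game $\omega xy$, the iterates of (1) are $z_k=p_k(\mathrm i\omega)z_0$, where
$$
p_0=1,\qquad p_{k+1}(s)=p_k(s)+\alpha s\,p_{j_k}(s)+\alpha^2s^2p_{l_k}(s). \tag{10}
$$

**Key Insight and Outline of Analysis.** Up to the damping that EG itself supplies, making $|p_T(\mathrm i\omega)|$ small at some frequencies forces it to be large at others (Lemma 6). This resembles Bode's waterbed effect [15], but the recursion (10) is time-varying. Only the frequencies below $\mu$ can absorb the excess, and $p_T$ cannot grow quickly there.

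We compare $p_k$ with the polynomials given by $q_0=1$ and $q_{k+1}=q_k+\alpha s\,q_{j_k}$. Define
$$
u(s)=\log|p_T(s)|,\qquad\psi(r)=\frac{\log q_T(r)}r,\qquad h(r)=-\psi'(r).
$$
The function $\psi$ is smooth on $[0,\infty)$.

**Lemma 5.** *Let $\alpha\le1$ and $0<\rho\le1$. Then:*

*(a) $h(\rho)>0$ and $\psi(\rho)-\psi(1)\le8h(\rho)$.*

*(b) $0\le u(\rho)-\rho\psi(\rho)\le\alpha^2T$.*

*(c) If $|s|\le1$ and $\operatorname{Re}s\ge\rho$, then $u(s)\le\psi(\rho)\operatorname{Re}s+14h(\rho)+\alpha^2T$.*

*Proof.* Put $t_k=\log q_k(\rho)$, $\delta_k=t_{k+1}-t_k>0$, and $d_k=t_{k+1}-t_{j_k}\ge\delta_k$. Also put
$$
b_k=1-e^{-\delta_k}=\frac{\alpha\rho\,q_{j_k}(\rho)}{q_{k+1}(\rho)}\le\min\{\delta_k,\alpha\rho\},\qquad\Lambda=\sum_{k<T}\delta_k\min\{1,d_k\}.
$$
We first show that
$$
\Lambda\le4\rho^2h(\rho). \tag{11}
$$
The numbers $n_k=\rho q_k'(\rho)/q_k(\rho)$ satisfy $n_{k+1}=(1-b_k)n_k+b_k(1+n_{j_k})$, and $\rho^2h(\rho)=t_T-n_T$. Consider a chain that starts at $T$ and stops at $0$. From $k+1$, it *jumps* to $j_k$ with probability $b_k$, and otherwise steps to $k$. Let $\lambda_k$ be the probability that it visits $k+1$. Counting its expected number of jumps and its total decrease in $t$ gives
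$$
n_T=\sum_k\lambda_kb_k,\qquad t_T=\sum_k\lambda_k\big(\delta_k+b_k(d_k-\delta_k)\big).
$$
Since also $t_T=\sum_k\delta_k$, we get
$$
2\rho^2h(\rho)=\sum_k\Big[(1-\lambda_k)\delta_k+\lambda_k\big(2(\delta_k-b_k)+b_k(d_k-\delta_k)\big)\Big].
$$
If $\delta_k\le1$, then $\delta_k-b_k\ge\delta_k^2/3$ and $b_k\ge\delta_k/2$. If $\delta_k>1$, then $\delta_k-b_k\ge\delta_k/3$. In both cases the $k$th term is at least $\frac12\delta_k\min\{1,d_k\}$. This proves (11), and also $h(\rho)>0$.

(a) Define $\tilde q_0=1$ and $\tilde q_{k+1}=\tilde q_k+(b_k/\rho)\tilde q_{j_k}$. Since $b_k/\rho\le\alpha$, we have $\tilde q_k\le q_k(1)$. Moreover $\tilde q_{k+1}\le e^{\delta_k/\rho}\tilde q_k$, and $b_k\ge\delta_ke^{-\delta_k}$. Hence
$$
\log\frac{\tilde q_{k+1}}{\tilde q_k}\ge1-\frac{\tilde q_k}{\tilde q_{k+1}}=\frac{b_k}\rho\,\frac{\tilde q_{j_k}}{\tilde q_{k+1}}\ge\frac{\delta_k}\rho e^{-2d_k/\rho}\ge\frac{\delta_k}\rho\Big(1-\frac2\rho\min\{1,d_k\}\Big).
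$$
Summing gives $\psi(1)\ge\psi(\rho)-2\Lambda/\rho^2$. Now apply (11).

(b) Induction on (10) gives $q_k(\rho)\le p_k(\rho)\le(1+\alpha^2\rho^2)^kq_k(\rho)$.

(c) Put $\zeta=s/\rho$, $Y_k=p_k(s)/q_k(\rho)$, and $M_k=\max_{j\le k}|Y_j|$. Then (10) becomes
$$
Y_{k+1}=\big(1+b_k(\zeta-1)\big)Y_k+b_k\zeta\,(Y_{j_k}-Y_k)+\eta_k .
$$
The term $\eta_k$ comes from the last term of (10). Since $l_k\le j_k$, it satisfies
$$
|\eta_k|\le\alpha|\zeta|b_kM_k\le\min\{|\zeta|b_k,\alpha^2\}M_k .
$$
It follows that $|Y_{k+1}-Y_k|\le3|\zeta|\delta_kM_k$, and hence $|Y_{j_k}-Y_k|\le3|\zeta|\min\{1,d_k\}M_k$. Using $|1+w|\le1+\operatorname{Re}w+|w|^2/2$ and $|\zeta-1|\le|\zeta|$, we obtain
$$
\frac{M_{k+1}}{M_k}\le1+\delta_k(\operatorname{Re}\zeta-1)+\tfrac72|\zeta|^2\delta_k\min\{1,d_k\}+\alpha^2 .
$$
Therefore $u(s)\le t_T+\log M_T\le t_T\operatorname{Re}\zeta+\frac72|\zeta|^2\Lambda+\alpha^2T$. Applying (11) finishes the proof. ∎

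The next result is the main step. Its proof uses subharmonicity in the manner of the classical $\cos\pi\rho$ theorems for entire functions [16].

**Lemma 6.** *There is an absolute constant $C_2$ such that, for all $\alpha\le1$, all delays, and all $D\ge0$,*
$$
D\le C_2\Big(\int_0^1\big(u(\mathrm i\omega)+D\big)_+\,d\omega+\alpha^2T\Big).
$$

*Proof.* Write $s=\xi+\mathrm i\omega$. Let $g(\omega)=(u(\mathrm i\omega)+D)_+$ and $I=\int_0^1g+\alpha^2T$. Define
$$
F(r)=\psi(r)-\psi(1),\qquad E=\max_{0\le r\le1}r^3F(r)>0,\qquad v(s)=u(s)-\psi(1)\xi .
$$
The function $v$ is subharmonic and even in $\omega$.

*Step 1: a bound away from the imaginary axis.* Let $|s|\le1$ and $\xi>0$. By the mean value theorem, some $\rho\in[\xi/2,\xi]$ has $h(\rho)\le2F(\xi/2)/\xi\le16E/\xi^4$. Lemma 5(c) gives
$$
v(s)\le\xi F(\rho)+14h(\rho)+\alpha^2T\le232\,(E+I)/\xi^4. \tag{12}
$$

*Step 2: a bound near $\mathrm i/2$.* Let $G$ be the Poisson integral of $g\mathbf 1_{[0,1]}$ in the right half-plane. Then $0\le G\le I/\xi$. Consider the triangle in that half-plane with base $[\mathrm i/4,3\mathrm i/4]$ and base angles $\pi/12$. On it, the harmonic function
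$$
B(s)=\operatorname{Re}\big[(s-\mathrm i/4)^{-4}+(s-3\mathrm i/4)^{-4}\big]
$$
is at least $\frac12|s-\mathrm i/4|^{-4}+\frac12|s-3\mathrm i/4|^{-4}$. So $B\ge c/\xi^4$ on the two slanted sides, and $B\to\infty$ at the ends of the base. On the base, $v\le g=G$. By (12) and the maximum principle, $v\le G+C(E+I)B$ in the triangle.

The triangle contains all points with $\xi>0$ and $|s-\mathrm i/2|\le1/20$. At these points $B$ is bounded, and so
$$
v(s)\le C(E+I)/\xi. \tag{13}
$$

*Step 3: Green's identity.* Let $a\in(0,1/16]$ be a constant to be chosen, and put $A=a+\frac12$. Define
$$
\Omega=\{\xi>0,\ \omega>0,\ |s+\mathrm ia|<A\},\qquad V(s)=\xi(a+\omega)\big(|s+\mathrm ia|^{-4}-A^{-4}\big).
$$
The set $\Omega$ lies in the unit disc. Its boundary consists of the segment $[0,\mathrm i/2]$, a real segment $[0,r_1]$ with $r_1\ge1/2$, and a circular arc. The function $V$ is a linear combination of $\operatorname{Im}(s+\mathrm ia)^{\pm2}$, so it is harmonic. It is positive in $\Omega$ and vanishes on the imaginary segment and on the arc.

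The normal derivative of $v$ vanishes on the real segment, by symmetry. Since $v$ is subharmonic, Green's identity gives
$$
0\le\int_0^{1/2}v(\mathrm i\omega)\,V_\xi(\mathrm i\omega)\,d\omega+\int_0^{r_1}v(r)\,V_\omega(r)\,dr+\int_{\rm arc}v\,|\nabla V|. \tag{14}
$$
To justify this when $p_T$ has zeros, replace $u$ by the smooth subharmonic function $\frac12\log(|p_T|^2+\eta)$ and let $\eta\downarrow0$. We bound the three integrals, writing $C_a$ for constants that depend only on $a$.

On the imaginary segment, $V_\xi=(a+\omega)^{-3}-(a+\omega)A^{-4}$. This lies in $[0,a^{-3}]$ and has integral at least $1$. Since $v\le g-D$ there, the first integral is at most $C_aI-D$.

On the real segment, differentiation gives $rV_\omega(r)=-K'(r)$, where
$$
K(r)=\frac{r^3}{(r^2+a^2)^2}+\frac{r^3}{3A^4}.
$$
Lemma 5(b) gives $|v(r)-rF(r)|\le I$. Integrating by parts, and using $F'=-h$ and $F(r_1)\ge0$, we see that the second integral is at most $C_aI-\int_0^{1/2}Kh$.

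On the arc, $|\nabla V|\le64\xi$ and $\xi\ge|s-\mathrm i/2|/\sqrt2$. The second fact and (12) extend (13) to the whole arc. So the third integral is at most $C_3(E+I)$, where $C_3$ does not depend on $a$.

Inserting these bounds in (14) gives
$$
D+\int_0^{1/2}Kh\le C_aI+C_3E. \tag{15}
$$

*Step 4: absorbing $E$.* Let $r_0$ attain the maximum that defines $E$.

Suppose first that $r_0\ge\sqrt a$. For $r\in[a,\sqrt a]$, Lemma 5(a) gives $8h(r)\ge F(r)\ge F(r_0)\ge E$. Also $K(r)\ge1/(4r)$ there. Hence $\int_0^{1/2}Kh\ge\frac E{64}\log(1/a)$.

Suppose next that $r_0<\sqrt a$. Then $\int_{r_0}^{2r_0}h=F(r_0)-F(2r_0)\ge\frac78E/r_0^3$, and $K\ge r_0^3/(25a^2)$ on $[r_0,2r_0]\subset[0,1/2]$. Hence $\int_0^{1/2}Kh\ge7E/(200a^2)$.

Fix $a$ so small that both lower bounds exceed $C_3E$. Then (15) gives $D\le C_aI$. ∎

We now apply Lemma 6 at the frequency scale $\mu^{2/3}L^{1/3}$, where its two terms balance.

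**Theorem 2.** *There are absolute constants $c,C,\kappa_0$ with the following property. For all $\mu,L$ with $\kappa\ge\kappa_0$ and every $T$, there are a bilinear function satisfying Assumptions 1 and 2 and a point $z_0\ne z^*$ such that, for every $\alpha>0$, all delays, and all $k\le T$, the iterates of DEG satisfy*
$$
\|z_k-z^*\|\ge c\,\exp\big(-Ck/\kappa^{4/3}\big)\,\|z_0-z^*\| .
$$
*If all delays are at most $\kappa/150$, the same bound holds with $\kappa^2$ in place of $\kappa^{4/3}$.*

*Proof.* Let $R=\mu^{2/3}L^{1/3}$. Take the $(2T+1)$-point Gauss quadrature rules for the uniform distributions on $[\mu,L]$ and on $[\mu,R]$, and the point mass at $\mu$. Average these three measures, and call the resulting nodes and weights $\omega_n$ and $\beta_n$. Let $f=\sum_n\omega_nx_ny_n$, and start from $x_n=\sqrt{\beta_n}$, $y_n=0$. Then $\|z_0\|=1$.

For $k\le T$, the polynomial $|p_k(\mathrm i\omega)|^2$ has degree at most $4T$, so the quadrature rules integrate it exactly. Thus
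$$
3\|z_k\|^2=\frac1{L-\mu}\int_\mu^L|p_k(\mathrm i\omega)|^2d\omega+\frac1{R-\mu}\int_\mu^R|p_k(\mathrm i\omega)|^2d\omega+|p_k(\mathrm i\mu)|^2. \tag{16}
$$

*Large step-sizes.* Suppose $\alpha\ge5/L$. Then $\alpha\omega$ ranges over an interval of length $\ell=\alpha(L-\mu)\ge4$. By (10), $p_k$ is a nonzero polynomial in $\alpha s$ with integer coefficients. Let $n$ be its degree. The Legendre polynomial has the least mean square among monic polynomials of degree $n$. So the first term of (16) is at least
$$
\frac{\ell^{2n}}{(2n+1)\binom{2n}n^2}\ge1 .
$$
Both claims follow in this case. From now on, let $\alpha<5/L$.

*Arbitrary delays.* Write the second term of (16) as $e^{-2D}$. We may assume $D>0$. Let $u=\log|p_k|$. Since $t_+\le e^{2t}/2$, we have $\int_\mu^R(u(\mathrm i\omega)+D)_+\,d\omega\le R/2$. For $0\le\omega\le\mu$, (10) gives
$$
u(\mathrm i\omega)\le k\log(1+\alpha\mu+\alpha^2\mu^2)\le2\alpha\mu k .
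$$
The polynomials $p_j(Rs)$ satisfy (10) with step-size $\alpha R\le5\kappa^{-2/3}\le1$. Lemma 6, with horizon $k$, therefore gives
$$
D\le C_2\Big(\frac12+\frac\mu R(D+2\alpha\mu k)+\alpha^2R^2k\Big)\le C_2\Big(\frac12+\frac D{\kappa^{1/3}}+\frac{35k}{\kappa^{4/3}}\Big).
$$
For $\kappa\ge(2C_2)^3$, this implies $D\le C_2(1+70k/\kappa^{4/3})$, which proves the first claim.

*Short delays.* Suppose all delays are at most $\kappa/150$, and take $\kappa_0\ge150$. Put $\theta=\alpha\mu\le5/\kappa\le1/30$, and evaluate all polynomials at $s=\mathrm i\mu$. We show by induction that $p_{k+1}/p_k=\exp(\mathrm i\theta(1+\chi_k))$ with $|\chi_k|\le1/2$.

Suppose this holds for all earlier indices. Since $k-l_k\le\kappa/75$, we can write $p_{j_k}/p_k=e^{-w}$ and $p_{l_k}/p_k=e^{-w'}$, with $|w|,|w'|\le1/10$ and $\operatorname{Im}w\ge0$. Then
$$
\frac{p_{k+1}}{p_k}=1+\mathrm i\theta e^{-w}-\theta^2e^{-w'} .
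$$
This is within $0.15\theta$ of $1+\mathrm i\theta$. Its logarithm is therefore within $0.2\theta$ of $\mathrm i\theta$, which completes the induction.

Finally, $\operatorname{Re}(\mathrm ie^{-w})=e^{-\operatorname{Re}w}\sin(\operatorname{Im}w)\ge0$. Hence $|p_{k+1}/p_k|\ge1-1.11\theta^2\ge e^{-2\theta^2}$, and so $|p_k(\mathrm i\mu)|\ge e^{-50k/\kappa^2}$. The second claim now follows from (16). ∎

**Discussion.** The game in Theorem 2 is fixed before the step-size and the delays are chosen. The bound therefore also covers random delays, and delays chosen with full knowledge of $f$. Together, Theorems 1 and 2 show that the best complexity that delays can give to DEG is $\Theta(\kappa^{4/3}\log(1/\varepsilon))$. The exponent drops from $2$ to $4/3$ as the allowed delay grows from $\kappa/150$ to a constant multiple of $\kappa$, which is the scale of one turn of the slowest rotation. Our results concern unconstrained problems and constant step-sizes. We do not determine the effect of projections, or of combining delays with a step-size schedule.

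## References

[1] A. Adibi, A. Mitra, and H. Hassani, "Min-max optimization under delays," arXiv:2307.06886, 2023.

[2] G. M. Korpelevich, "The extragradient method for finding saddle points and other problems," *Matecon*, vol. 12, pp. 747–756, 1976.

[3] Y. Fujimoto, K. Abe, and K. Ariu, "Linear convergence in games with delayed feedback via extra prediction," arXiv:2602.17486, 2026.

[4] E. Esposito, A. Jacobsen, H. Qiu, A. Ryabchenko, and M. Zhang, "Optimal learning in games with arbitrary delays: Best-of-both-worlds for self-play and adversarial opponents," arXiv:2611.07773, 2026.

[5] Y. Censor and Y. Shehu, "Minimax round complexity of delayed first-order methods for monotone variational inequalities," arXiv:2612.09460, 2026.

[6] H. Shugart and J. M. Altschuler, "Negative stepsizes make gradient-descent-ascent converge," arXiv:2505.01423, 2025.

[7] Y. Wu, W. Zheng, Y. Cai, and H. Luo, "Accelerating min-max optimization via power-law stepsizes," arXiv:2606.01764, 2026.

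[8] C. T. Abdallah, P. Dorato, J. Benites-Read, and R. Byrne, "Delayed positive feedback can stabilize oscillatory systems," in *Proc. American Control Conference*, 1993, pp. 3106–3107.

[9] A. Gjurchinovski and V. Urumov, "Stabilization of unstable steady states by variable-delay feedback control," *EPL*, vol. 84, 40013, 2008.

[10] I. Mitliagkas, C. Zhang, S. Hadjis, and C. Ré, "Asynchrony begets momentum, with an application to deep learning," in *Proc. Allerton Conference*, 2016.

[11] P. Tseng, "On linear convergence of iterative methods for the variational inequality problem," *J. Comput. Appl. Math.*, vol. 60, pp. 237–252, 1995.

[12] W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien, and G. Gidel, "Accelerating smooth games by manipulating spectral shapes," in *Proc. AISTATS*, 2020.

[13] J.-B. Baillon, "Un théorème de type ergodique pour les contractions non linéaires dans un espace de Hilbert," *C. R. Acad. Sci. Paris*, vol. 280, 1975.

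[14] G. J. Minty, "Monotone (nonlinear) operators in Hilbert space," *Duke Math. J.*, vol. 29, pp. 341–346, 1962.

[15] H. W. Bode, *Network Analysis and Feedback Amplifier Design*. Van Nostrand, 1945.

[16] B. Kjellberg, "On the minimum modulus of entire functions of lower order less than one," *Math. Scand.*, vol. 8, pp. 189–197, 1960.
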